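\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\pp}{\mathfrak p}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{DeepMartingale for High-Dimensional Optimal Switching at the Monte Carlo Rate: Entropy Weights and Sharp Expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Wong proved that the dual martingales of an optimal switching problem in dimension $d$ can be approximated within $\varepsilon$ by ReLU networks of size polynomial in $d$ and $1/\varepsilon$. The exponents given by their proof grow at least exponentially with the number of intervention dates. We obtain exponents that depend neither on the number of dates nor on the number of regimes. Suppose that the payoffs can be approximated within $\delta$ at size $\mathrm{poly}(d)\delta^{-r}$. Under the hypotheses of Ye and Wong, with autonomous dynamics, size $\mathrm{poly}(d)\,\varepsilon^{-\max\{2,r\}-\gamma}$ suffices for every $\gamma>0$. This covers all rebalancing times together and requires no nondegeneracy of the noise. For every $r\ge2$ we prove that the exponent is optimal. The main tool is a family of integration-by-parts weights whose variance is bounded by the entropy of the stochastic flow. We also give explicit, larger exponents for time-dependent coefficients and for nonlinear diffusions whose flow is not a network.
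\end{abstract}

\section{Introduction}

In an optimal switching problem, a controller observes a random state and moves among finitely many regimes, paying a cost for each move. Tolling agreements and the scheduling of power plants are standard examples \cite{CL08}. When the state has many components, the value is computed by regression or by deep learning \cite{CL08,BCN23}. The resulting strategies give lower bounds. Upper bounds come from martingale duality \cite{Rog02,HK04,BSS10}. In a Brownian model the dual martingale can be written as a discretized stochastic integral \cite{BBS09}, and its integrand is then a hedge.

Expressivity theory asks how large a network must be to represent these objects. Polynomial bounds in the dimension $d$ and the inverse accuracy $1/\varepsilon$ are known for Black--Scholes equations \cite{GHJW23} and for the value functions of optimal stopping \cite{Gon24}. Ye and Wong introduced \emph{DeepMartingale}, in which the integrand is a network, and proved such bounds for the dual of optimal stopping \cite{YW25} and of optimal switching \cite[Theorem~4.16]{YW26}. The latter theorem is our starting point. Its exponents are left unspecified. At each date its proof averages about $\delta^{-2-2\tau}$ copies of a network of size $\delta^{-\tau}$, so the accuracy exponent that it yields at least triples from one date to the next.

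For values alone, multilevel Monte Carlo \cite{Hei01,Gil08} is known to prevent this growth. See \cite{SW23} for repeatedly nested expectations, \cite{BJKK23,Bel26} for Bellman recursions, and \cite{JKK25} for networks that solve discounted Bellman equations. The integrand presents two further obstacles. First, about $\varepsilon^{-2}$ rebalancing steps of length $h$ are used, and the usual estimator of the integrand carries the weight $\Delta W/h$, whose variance is $d/h$. Second, one network has to serve all of these steps. Each obstacle costs a factor $\varepsilon^{-2}$, so multilevel sampling by itself leads to size about $\varepsilon^{-6}$. The weights of Bismut, Elworthy and Li \cite{EL94} would remove the first factor, but they need an invertible diffusion matrix, which is not assumed in \cite{YW26}.

We remove both factors. A flow that is realized by a small network can be described to high precision by few bits. We condition the weight $\Delta W/h$ on such a description. This barely changes the estimator's mean, and it bounds the time integral of the weight's variance by the entropy of the description. The conditioned weight does not depend on the starting point, so it can be stored as a network parameter. Conditioning a Malliavin weight to reduce its variance is an idea of \cite{FLLL01}. The entropy inequality is the discrete form of a classical one for enlarged filtrations \cite{Yor85,AIS98}, and entropy has been used in place of gradient estimates for random walks \cite{BDKY15}.

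\medskip
\noindent\textbf{Contributions.} Let $r$ be the approximation exponent of the data, put $\bar r=\max\{2,r\}$, and let $\gamma>0$ be arbitrary. In each bound below, the exponent of $d$ is independent of the numbers of dates and regimes.
\begin{itemize}
\item[(i)] Under the hypotheses of \cite[Theorem~4.16]{YW26}, networks of size $\mathrm{poly}(d)\,\varepsilon^{-\bar r-2-\gamma}$ suffice. If the dynamics are autonomous, the bound is $\mathrm{poly}(d)\,\varepsilon^{-\bar r-\gamma}$ (Theorem~\ref{thm:main}). The second case contains the whole affine class of \cite{YW26}.
\item[(ii)] Size $\varepsilon^{-r}/\sqrt{\log(1/\varepsilon)}$ is necessary, already for Brownian motion and with no restriction on the depth or the parameters (Theorem~\ref{thm:lower}). Thus the exponent $\bar r$ is optimal for every $r\ge2$.
\item[(iii)] The hypothesis that the flow is exactly a network can be dropped. For Lipschitz diffusions whose coefficients are approximable by networks, we obtain the exponent $2\bar r+2+\gamma$.
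\end{itemize}

Section~\ref{sec:problem} sets up the problem and its dual. Section~\ref{sec:ass} states the assumptions and discretizes the optimal martingale. Section~\ref{sec:weights} constructs the weights, and Section~\ref{sec:main} gives the upper and lower bounds. All proofs are in the appendix.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_p$ for the norm of $L^p(\Prob)$.

A \emph{network} is a feedforward ReLU network. Its size is the number of nonzero parameters, and its depth is the number of affine maps. The depth of a nonconstant network is at most its size. Networks can be arranged in series, in parallel and in linear combinations. The resulting size is at most an absolute constant times the sum of the sizes, plus a constant for each scalar and each layer across which that scalar is carried. Random networks and their sizes are assumed measurable.

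The parameters $T,N,J,c,q,r$ below and $\gamma\in(0,1]$ are fixed. The symbol $\pp$ denotes a quantity $Cd^Q$, which may change from line to line. \emph{The exponent $Q$ depends only on $T,c,q,r,\gamma$.} The constant $C$ may also depend on $N$ and $J$.

\section{Problem formulation and duality}\label{sec:problem}

\subsection{The switching problem}

Let $d\ge3$. Let $W$ be a $d$-dimensional Brownian motion independent of $X_0$, let $(\F_t)$ be the augmented filtration generated by both, and write $\E_t=\E[\,\cdot\mid\F_t]$. The state solves
\[
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad 0\le t\le T.
\]
The solution started from $x$ at time $s$ is $X^{s,x}$. The dynamics are \emph{autonomous} if $\mu$ and $\sigma$ do not depend on $t$.

There are $J$ regimes and intervention dates $t_n=nT/N$. The running payoffs are $f=(f^j)$, the terminal payoffs are $\Phi=(\Phi^j)$, and the switching costs are $l_{ij}$. The value in regime $i$ is
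\[
Y_n^i=\esssup\ \E_{t_n}\Big[\sum_{m=n}^{N-1}\Big(\int_{t_m}^{t_{m+1}}f^{j_m}(t,X_t)\,dt-l_{j_{m-1}j_m}(t_m,X_{t_m})\Big)+\Phi^{j_{N-1}}(X_T)\Big].
\]
Here $j_{n-1}=i$, and the supremum is over $\F_{t_m}$-measurable regimes $j_m$. For $v\in\R^J$ put $\mathcal T_n(x,v)^i=\max_j\{v^j-l_{ij}(t_n,x)\}$. Dynamic programming gives $Y_n=V_n(X_{t_n})$, where $V_N=\Phi$ and
\begin{equation}\label{eq:dp}
V_n(x)=\mathcal T_n\Big(x,\ \E\Big[\int_{t_n}^{t_{n+1}}f(t,X_t^{t_n,x})\,dt+V_{n+1}(X_{t_{n+1}}^{t_n,x})\Big]\Big).
\end{equation}

\subsection{Dual upper bound}

Let $M$ be an $\R^J$-valued martingale on the intervention dates, with increments $\Delta M_n=M_{t_{n+1}}-M_{t_n}$. The dual bound of \cite[Theorem~3.10]{YW26} is given by $U_N(M)=\Phi(X_T)$ and
\[
U_n(M)=\mathcal T_n\Big(X_{t_n},\ \int_{t_n}^{t_{n+1}}f(t,X_t)\,dt-\Delta M_n+U_{n+1}(M)\Big).
\]
We measure its error at all dates and in all regimes by
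\[
\mathcal E(M)=\big\|\max_{0\le n\le N}|U_n(M)-Y_n|_\infty\big\|_2 .
\]
The Doob martingale $\overline M$ has increments
\[
\Delta\overline M_n=\xi_n-\E_{t_n}\xi_n,\qquad \xi_n=\int_{t_n}^{t_{n+1}}f(t,X_t)\,dt+Y_{n+1}.
\]
We use the following known form of duality \cite{BSS10,YW26}.

\begin{lemma}[Duality and error propagation]\label{lem:dual}
For every $M$ we have $\E_{t_n}U_n(M)\ge Y_n$, and
$\mathcal E(M)\le\sum_{n,j}\|\Delta M_n^j-\Delta\overline M_n^j\|_2$.
\end{lemma}

Divide each period into $K\ge2$ steps of length $h=T/(NK)$. When the period $[a,b]=[t_n,t_{n+1}]$ is understood, write $s_k=a+kh$ and $\Delta W_k=W_{s_{k+1}}-W_{s_k}$. A \emph{DeepMartingale} is a martingale of the form
\[
\Delta M_n^j=\sum_{k=0}^{K-1}\tilde z_n^j(s_k,X_{s_k})\cdot\Delta W_k ,
\]
where each $\tilde z_n^j:\R^{1+d}\to\R^d$ is a network. Its size is $\sum_{n,j}\size(\tilde z_n^j)$.

\section{Structural assumptions and martingale discretization}\label{sec:ass}

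Fix $c,q\ge1$ and $r\ge0$. Put $B=cd^q$, $\bar r=\max\{2,r\}$ and $w(x)=(B^2+|x|^2)^{1/2}$.

\begin{assumption}[Regularity]\label{as:reg}
We have $\|X_0\|_4\le B$, and the following hold for all $s,t,x$.
\begin{itemize}
\item[(i)] $\Lip\mu(t,\cdot)+(\Lip\sigma(t,\cdot))^2\le c\log d$.
\item[(ii)] Each of $\mu(t,\cdot)$, $\sigma(t,\cdot)$, $f^j(t,\cdot)$, $\Phi^j$, $l_{ij}(t_n,\cdot)$ is $B$-Lipschitz and has norm at most $B$ at the origin.
\item[(iii)] $|F(t,x)-F(s,x)|\le B(1+|x|)|t-s|^{1/2}$ for $F=\mu,\sigma,f^j$.
\end{itemize}
\end{assumption}

\begin{assumption}[Payoffs and costs]\label{as:pay}
For each $F$ among $f^j(t,\cdot)$, $\Phi^j$, $l_{ij}(t_n,\cdot)$ and each $\delta\in(0,1]$, there is a network $\hat F$ of size at most $B\delta^{-r}$ with $|\hat F-F|\le\delta w$.
\end{assumption}

\begin{assumption}[Flow]\label{as:flow}
For $t_n\le s<t\le t_{n+1}$ and $\delta\in(0,1]$, there is a random network $P^{s,t}_\delta$ with
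$\|P_\delta^{s,t}(x)-X_t^{s,x}\|_4\le\delta w(x)$ for all $x$. Its depth and its expected size are at most $B\delta^{-r}$.
\end{assumption}

We call the flow \emph{exact} if there are random networks $P^{s,t}$, with depth and expected size at most $B$, such that $P^{s,t}(x)=X_t^{s,x}$ almost surely for each $x$.

\begin{remark}[Comparison]
Assumptions 4.6, 4.9 and 4.10 of \cite{YW26}, with a starting point of polynomial norm, imply the assumptions above after $c$ and $q$ are enlarged. The flow is then exact, and $r$ is the same as in their Assumption~4.10. The time regularity of $f$ is their Lemma~4.12. We do not need their triangle condition on the costs, or any regularity of the approximating networks.
\end{remark}

Note that $|\mu|\le(1+\Lip\mu)w$ and $|\sigma|\le(1+\Lip\sigma)w$. For $p\ge2$, It\^o's formula and Gronwall's lemma therefore give
\begin{equation}\label{eq:mom}
\|w(X_t^{s,x})\|_p\le e^{\lambda_p(t-s)}w(x),\qquad
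\|X_t^{s,x}-X_t^{s,y}\|_p\le e^{\lambda_p(t-s)}|x-y|,
\end{equation}
where $\lambda_p$ is an absolute multiple of $pc\log d$. The growth factor over one period is $\rho=e^{\lambda_2T/N}$, and $\rho^N\le\pp$. The Burkholder--Davis--Gundy inequality and backward induction in \eqref{eq:dp} then yield
\begin{equation}\label{eq:basic}
\|X_t^{s,x}-x\|_4\le\pp\sqrt{t-s}\,w(x),\quad \big\|\sup_tw(X_t)\big\|_4\le\pp,\quad |V_n|\le\pp w,\quad \Lip V_n\le\pp .
\end{equation}

Fix a period and a regime $j$. For $0\le k<m\le K$ define
\begin{equation}\label{eq:z}
D_{k,m}g(x)=\frac1h\E\big[\Delta W_k\,g(X_{s_m}^{s_k,x})\big],\qquad
z_k=D_{k,K}V_{n+1}^j+h\sum_{m=k+1}^KD_{k,m}f^j(s_m,\cdot).
\end{equation}

\begin{lemma}[Martingale discretization]\label{lem:disc}
Under Assumption~\ref{as:reg}, $|z_k|\le\pp w$ and
\[
\Big\|\Delta\overline M_n^j-\sum_{k<K}z_k(X_{s_k})\cdot\Delta W_k\Big\|_2^2\le\pp/K .
\]
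\end{lemma}

This is a form of Zhang's regularity estimate \cite{Zha04}; compare \cite[Theorem~3.9]{YW25}. We prove it because our integrand includes the contribution of the running payoff, which is absent from \cite[(4.2)]{YW26}.

\section{Entropy weights for the martingale integrand}\label{sec:weights}

Fix a period $[a,b]$. The weights in \eqref{eq:z} have total energy $\sum_kh\,\E|\Delta W_k/h|^2=dK$. We replace them by weights whose energy is at most $\pp\log K$. The first lemma bounds the energy of conditioned weights.

\begin{lemma}[Entropy bounds energy]\label{lem:ent}
Let $\Upsilon$ be a random variable with finitely many values and Shannon entropy $H(\Upsilon)$. Put $\alpha_k=h^{-1}\E[\Delta W_k\mid\F_{s_k},\Upsilon]$. Then $\sum_kh\,\E|\alpha_k|^2\le2H(\Upsilon)$.
\end{lemma}

We will take for $\Upsilon$ the rounded values of the flow from time $a$ on a very large finite set. Its entropy is controlled by a standard count \cite{BHLM19}.

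\begin{lemma}[Sign patterns]\label{lem:count}
Fix at most $L$ input points, and at most $L$ affine functionals of the values of a map at these points. Let the map range over all networks of size at most $S$ and depth at most $D$, with given input and output dimensions at most $d+1$. Then the functionals take at most $(2dSDL)^{C_0SD}$ sign vectors, where $C_0$ is absolute.
\end{lemma}

The same $\Upsilon$ must also describe the flow started at every later time $s_k$. For this we need a quantitative version of the surjectivity of stochastic flows \cite{Kun90}.

\begin{lemma}[Covering by the flow]\label{lem:cover}
Let Assumption~\ref{as:reg} hold, and let $R\ge1$ and $0<\eta\le1/2$. There is a finite set $\mathcal N\subset\R^d$ with
\[
\log\#\mathcal N+\log\max_{y\in\mathcal N}w(y)\le\pp\log(R/\eta)
\]
such that, with probability at least $1-\eta$,
\[
\min_{y\in\mathcal N}|X_s^{a,y}-x|\le\eta\qquad\text{for all } s\in[a,b] \text{ and } |x|\le R .
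\]
\end{lemma}

A \emph{weighted sampler} is a family $(\Psi_{k,m},\alpha_{k,m})_{0\le k<m\le K}$ of random networks and random vectors in $\R^d$ with the following two properties. First, for all $x$ and all $1$-Lipschitz $g$ with $|g|\le w$,
\begin{equation}\label{eq:W1}
\big|\E[\alpha_{k,m}\,g(\Psi_{k,m}(x))]-D_{k,m}g(x)\big|\le\pp K^{-1}w(x)^2 .
\end{equation}
Second, there are numbers $e_{k,m}$ such that, for all $x$ and $m$,
\begin{equation}\label{eq:W2}
\E\big[|\alpha_{k,m}|^2\,w(\Psi_{k,m}(x))^2\big]\le e_{k,m}\,w(x)^2,\qquad
\sum_{k<m}h\,e_{k,m}\le\pp K^\gamma .
\end{equation}
The weights depend on neither $x$ nor $g$.

\begin{theorem}[Entropy weights]\label{thm:weights}
Let Assumption~\ref{as:reg} hold and let the flow be exact. Then there is a weighted sampler with $\Psi_{k,m}=P^{s_k,s_m}$.
\end{theorem}

For autonomous dynamics, the whole sampler can be assembled from $O(\log K)$ flows and weights. Set $\alpha_{k,m}=0$ for $k\ge m$.

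\begin{proposition}[One network for all steps]\label{prop:auto}
Suppose in addition that the dynamics are autonomous. Then there is a weighted sampler with the following property. For each $m$, the maps
\[
(k,x)\mapsto\Psi_{k,m}(x)\quad(0\le k<m),\qquad (k,v)\mapsto v\,\alpha_{k,m}\quad(0\le k<K)
\]
are realized exactly by networks when $k$ is an integer and $x\in\R^d$, $v\in\R$ lie in any given compact sets. Their depths are at most $\pp\log K$. Their sizes are bounded, uniformly in the compact sets, by a random variable of mean at most $\pp\log^2K$.
\end{proposition}

\section{DeepMartingale expressivity}\label{sec:main}

\subsection{Value functions}

We use the usual multilevel mean \cite{Hei01,Gil08}. Put $\nu_i=\lceil2^{(2+\gamma/2)i}\rceil$. For jointly distributed random vectors $\zeta_0,\zeta_1,\ldots$, with $\zeta_{-1}=0$, let
\[
\mathrm{ML}_\ell(\zeta)=\sum_{i=0}^{\ell}\big(\text{mean of $\nu_{\ell-i}$ independent copies of }\zeta_i-\zeta_{i-1}\big).
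\]
Suppose that $\|\zeta_\infty\|_2\le A$ and $\|\zeta_i-\zeta_\infty\|_2\le A2^{-i}$. Telescoping and the triangle inequality give
\begin{equation}\label{eq:ML}
\|\mathrm{ML}_\ell(\zeta)-\E\zeta_\infty\|_2\le A2^{-\ell}+\sum_{i\le\ell}3A2^{-i}\nu_{\ell-i}^{-1/2}\le C_\gamma A2^{-\ell}.
\end{equation}
The cost of this mean is governed by
\begin{equation}\label{eq:cost}
\sum_{i\le\ell}\nu_{\ell-i}\,2^{(\bar r+\gamma)i}\le C_\gamma2^{(\bar r+\gamma)\ell}.
\end{equation}
Applying it recursively, as in \cite{BJKK23,JKK25,Bel26}, gives the following.

\begin{proposition}[Value function expressivity]\label{prop:value}
Let Assumptions~\ref{as:reg}--\ref{as:flow} hold. For all $n$ and $\ell\ge0$ there is a random network $\hat V_{n,\ell}$ of depth at most $\pp2^{r\ell}$ such that
\[
\|\hat V_{n,\ell}(x)-V_n(x)\|_2\le\pp2^{-\ell}w(x)\ \text{ for all }x,\qquad
\E\size(\hat V_{n,\ell})\le\pp2^{(\bar r+\gamma)\ell}.
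\]
\end{proposition}

\subsection{Dual martingales}

\begin{theorem}[DeepMartingale expressivity]\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:flow} hold, let $\gamma\in(0,1]$, and set
\[
\kappa=\begin{cases}
\bar r&\text{if the flow is exact and the dynamics are autonomous,}\\
\bar r+2&\text{if the flow is exact,}\\
2\bar r+2&\text{in general.}
\end{cases}
\]
There are $Q=Q(T,c,q,r,\gamma)$ and $C=C(T,c,q,r,\gamma,N,J)$ such that, for every $\varepsilon\in(0,1]$, some DeepMartingale $M$ satisfies
\[
\mathcal E(M)\le\varepsilon,\qquad K\le Cd^Q\varepsilon^{-2},\qquad \size(M)\le Cd^Q\varepsilon^{-\kappa-\gamma}.
\]
Its integrands satisfy $\sup|\tilde z_n^j|\le Cd^Q\varepsilon^{-1}$. In particular, $0\le\E U_n^i(M)-\E Y_n^i\le\varepsilon$ for all $n$ and $i$.
\end{theorem}

\paragraph{Example: affine diffusions.}
If $\mu$ and $\sigma$ are affine in $x$, then so is $X_t^{s,x}$. The flow is then exact, with size at most $d^2+d$. This gives the following sharpening of \cite[Corollary~4.19]{YW26}.

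\begin{corollary}
For an autonomous affine diffusion, however degenerate, Assumptions~\ref{as:reg} and~\ref{as:pay} imply that accuracy $\varepsilon$ is attained at size $Cd^Q\varepsilon^{-\bar r-\gamma}$. If the payoffs and costs are themselves networks of size at most $B$, the size is $Cd^Q\varepsilon^{-2-\gamma}$.
\end{corollary}

\paragraph{Example: nonlinear diffusions.}
Euler schemes can be written as networks, as in \cite{JSW21}.

\begin{proposition}\label{prop:euler}
Let Assumption~\ref{as:reg} hold. Suppose that $\mu(t,\cdot)$ and $\sigma(t,\cdot)$ can be approximated as in Assumption~\ref{as:pay}, with exponent $r_0$. Then Assumption~\ref{as:flow} holds with exponent $r_0+2$ and larger $c,q$.
\end{proposition}

\subsection{Optimality of the exponent}

The next result uses the counting method of \cite{Yar18}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $r>0$, $J\ge1$ and $Q_0\ge1$. Let $d=\max\{3,\lceil2r\rceil\}$, $T=N=1$ and $X=W$. There are $c,q\ge1$ and $c_*>0$ such that, for every sufficiently small $\varepsilon$, some switching problem satisfying Assumptions~\ref{as:reg}--\ref{as:flow} has the following property. Every DeepMartingale with $\mathcal E(M)\le\varepsilon$ and $K\le\varepsilon^{-Q_0}$ satisfies
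\[
\size(M)\ge c_*\,\varepsilon^{-r}\big/\sqrt{\log(1/\varepsilon)} .
\]
\end{theorem}

\begin{remark}[Scope]
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the accuracy exponent for exact autonomous flows when $r\ge2$. For $r<2$ we reach the Monte Carlo exponent $2$, but we do not prove that networks cannot do better. We do not claim that the other two values of $\kappa$ are optimal. The constant $C$ grows exponentially with $N$. As in \cite{YW26}, the results concern the existence of networks and say nothing about training.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proofs for Sections~\ref{sec:problem} and~\ref{sec:ass}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The map $\mathcal T_n(x,\cdot)$ is componentwise convex and monotone. Jensen's inequality and backward induction give the first claim. By \eqref{eq:dp}, $Y$ satisfies the recursion that defines $U(\overline M)$. Since $\mathcal T_n(x,\cdot)$ is $1$-Lipschitz for $|\cdot|_\infty$,
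\[
|U_n(M)-Y_n|_\infty\le|\Delta M_n-\Delta\overline M_n|_\infty+|U_{n+1}(M)-Y_{n+1}|_\infty .
\]
Iterating this inequality proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
We drop the index $j$ and put $g=V_{n+1}$. By the Markov property,
$z_k(x)=h^{-1}\E[\Delta W_k(v(X_{s_{k+1}}^{s_k,x})-v(x))]$ for a $\pp$-Lipschitz function $v$. Hence $|z_k|\le\pp w$ by \eqref{eq:basic}.

\emph{Step 1: reduction to smooth data.}
Let $\mathcal H$ be the closed subspace of $L^2$ formed by the sums $\sum_kH_k\cdot\Delta W_k$ with $H_k\in L^2(\F_{s_k})$. The sum in the lemma is the orthogonal projection onto $\mathcal H$ of
$g(X_b)+h\sum_{m=1}^Kf(s_m,X_{s_m})$. This variable is within $\pp\sqrt h$ of $\xi_n$ in $L^2$. It therefore suffices to show that $\xi_n-\E_a\xi_n$ is within $\pp\sqrt h$ of $\mathcal H$.

The space $\mathcal H$ does not depend on the data. Mollify $\mu,\sigma,f,g$ in space and restart the equation from $X_a$. This preserves Lipschitz constants, at most doubles the other bounds, and changes $\xi_n$ arbitrarily little in $L^2$. So we may assume that the data have bounded spatial derivatives of every positive order.

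\emph{Step 2: the gradient process.}
The function $u(t,x)=\E[\int_t^bf(s,X_s^{t,x})\,ds+g(X_b^{t,x})]$ is now smooth in $x$, solves the Kolmogorov equation, and satisfies $|\nabla u|\le\pp$. Put $G_t=\nabla u(t,X_t)$ and $\Gamma_t=(\nabla^2u\,\sigma)(t,X_t)$. Then
\[
\xi_n-\E_a\xi_n=\int_a^bZ_t\cdot dW_t,\qquad Z_t=\sigma(t,X_t)^\top G_t .
\]
Differentiating the Kolmogorov equation gives
\[
dG_t=-\beta_t\,dt+\Gamma_t\,dW_t,\qquad
\beta^i=\partial_if+\partial_i\mu\cdot G+\langle\partial_i\sigma,\Gamma\rangle .
\]
In particular $|\beta|\le\pp(1+|\Gamma|)$. It\^o's formula for $|G|^2$ and Young's inequality yield
$\E_t\int_t^b|\Gamma|^2\le\pp+\frac12\E_t\int_t^b|\Gamma|^2$.
Thus $A_t=\int_a^t(1+|\Gamma_s|^2)\,ds$ satisfies $\E_t[A_b-A_t]\le\pp$. It follows that
$\E A_b^2=2\E\int_a^b(A_b-A_t)\,dA_t\le\pp$.

\emph{Step 3: freezing the integrand.}
For $t\in[s_k,s_{k+1}]$ we have $\E_{s_k}|G_t-G_{s_k}|^2\le\pp\,\E_{s_k}[A_{s_{k+1}}-A_{s_k}]$. Moreover,
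\[
Z_t-Z_{s_k}=\sigma(s_k,X_{s_k})^\top(G_t-G_{s_k})+\big(\sigma(t,X_t)-\sigma(s_k,X_{s_k})\big)^\top G_t .
\]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
\sum_k\E\int_{s_k}^{s_{k+1}}|Z_t-Z_{s_k}|^2dt\le\pp h\,\E\big[A_b\sup_tw(X_t)^2\big]+\pp h\le\pp h .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:weights}}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
A law with mean $v$ has relative entropy at least $|v|^2/(2h)$ with respect to the centered Gaussian law of covariance $hI$. To see this, test the variational formula with $y\mapsto v\cdot y/h$. The increment $\Delta W_k$ has this Gaussian law and is independent of $\F_{s_k}$. Its conditional law given $(\F_{s_k},\Upsilon)$ has mean $h\alpha_k$. In terms of conditional mutual information, we obtain
\[
\tfrac12h\,\E|\alpha_k|^2\le I(\Delta W_k;\Upsilon\mid\F_{s_k})\le H(\Upsilon\mid\F_{s_k})-H(\Upsilon\mid\F_{s_{k+1}}).
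\]
The right-hand side telescopes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Delete the hidden neurons that have no nonzero incoming parameter. At most $S$ remain, so there are $(2dSD)^{O(S)}$ architectures. Fix one of them.

By Warren's theorem \cite{War68}, $L'$ polynomials of degree at most $D$ in $S$ variables take at most $(CD(L'+S))^S$ sign vectors, with $C$ absolute. Once the signs of the preactivations in all earlier layers are fixed at all input points, those of the next layer are polynomials of degree at most $D$ in the parameters. Apply Warren's bound to each hidden layer in turn, with $L'=SL$, and finally to the functionals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $p=8d$ and $\mathcal Q=[-L,L]^d$, with $L$ to be chosen.

\emph{Step 1: continuity.}
The Burkholder--Davis--Gundy inequality and Gronwall's lemma give
$\|\sup_t|X_t^{a,y}-X_t^{a,y'}|\|_p\le e^{\pp}|y-y'|$.
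The grid of mesh $2^{-i}L$ in $\mathcal Q$ has at most $d(3\cdot2^i)^d$ edges. The largest increment of the flow along these edges thus has $L^p$ norm at most $e^\pp L2^{-7i/8}$. Dyadic chaining gives a continuous version of the flow with
\begin{equation}\label{eq:holder}
\sup_t|X_t^{a,y}-X_t^{a,y'}|\le\Xi\,L\,(|y-y'|/L)^{1/2}\quad\text{on }\mathcal Q,\qquad \E\,\Xi\le e^\pp .
\end{equation}
The bound on $\E\,\Xi$ is independent of $L$. Outside an event of probability $\eta/2$, we have $\Xi\le\Xi_0:=2e^\pp/\eta$.

\emph{Step 2: the boundary stays far away.}
By It\^o's formula, $e^{-\pp(t-a)}w(X_t^{a,y})^{-p}$ is a supermartingale. For $y\in\partial\mathcal Q$ and $\theta\in(0,1)$ it follows that
\[
\Prob\big(\inf_tw(X_t^{a,y})\le2\theta L\big)\le e^\pp\theta^{8d}.
\]
Take a net of $\partial\mathcal Q$ with mesh $L(\theta/\Xi_0)^2$. It has at most $e^\pp(\eta\theta)^{-2d}$ points. For $\theta=e^{-\pp}\eta$, with a sufficiently large $\pp$, the union of the above events over the net has probability at most $\eta/2$. Outside the two exceptional events, \eqref{eq:holder} gives $w(X_t^{a,y})\ge\theta L$ for all $y\in\partial\mathcal Q$ and $t\in[a,b]$.

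\emph{Step 3: degree.}
Choose $L=2(B+R)/\theta$. If $|x|\le R$, then $w(x)<\theta L$. The homotopy $t\mapsto X_t^{a,\cdot}$ starts at the identity and never takes the value $x$ on $\partial\mathcal Q$. By invariance of the Brouwer degree, for each $s$ there is $y\in\mathcal Q$ with $X_s^{a,y}=x$. Let $\mathcal N$ be a net of $\mathcal Q$ with mesh $L(\eta/(\Xi_0L))^2$. It has the stated cardinality and radius, and \eqref{eq:holder} gives the covering property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Fix $m$. Take $\mathcal N$ from Lemma~\ref{lem:cover} with $R=K^2$ and $\eta=K^{-6}$.

\emph{Step 1: a description of the flow.}
Let $S=\max\{1,\size(P^{a,s_m})\}$, so that $\E S\le2B$. By \eqref{eq:mom}, Markov's inequality and a union bound, there is $L_1$ with $\log L_1\le\pp\log K$ such that
\[
\Omega_0=\Big\{S\le2B/\eta,\ \max_{y\in\mathcal N}|X_{s_m}^{a,y}|\le L_1\Big\}
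\]
has probability at least $1-2\eta$. On $\Omega_0$, let $\Upsilon$ consist of $S$ and the vectors $\Upsilon(y)$, $y\in\mathcal N$, obtained by rounding each coordinate of $X_{s_m}^{a,y}$ down to $\eta\mathbb Z$. Off $\Omega_0$, let $\Upsilon$ be a fixed extra symbol.

The rounded values are determined by $\exp(\pp\log K)$ comparisons of network outputs with thresholds. Given $S$, Lemma~\ref{lem:count} with $D\le B$ leaves at most $\exp(\pp S\log K)$ possibilities for them. Therefore
\[
H(\Upsilon)\le\log(1+2B/\eta)+\pp\,\E[S]\log K\le\pp\log K .
\]
Define $\alpha_{k,m}=h^{-1}\E[\Delta W_k\mid\F_{s_k},\Upsilon]$. Lemma~\ref{lem:ent} and Jensen's inequality give
\begin{equation}\label{eq:energy}
\sum_{k<m}h\,\E|\alpha_{k,m}|^2\le\pp\log K,\qquad \|\alpha_{k,m}\|_4\le\|\Delta W_k/h\|_4\le\pp\sqrt K .
\end{equation}

\emph{Step 2: proof of \eqref{eq:W1}.}
Put $G=g(X_{s_m}^{s_k,x})$. Let $G'$ be square integrable and measurable with respect to $(\F_{s_k},\Upsilon)$. By the definition of $\alpha_{k,m}$, the left-hand side of \eqref{eq:W1} equals
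\[
\big|\E[(\alpha_{k,m}-\Delta W_k/h)(G-G')]\big|\le\pp\sqrt K\,\|G-G'\|_2 .
\]
If $|x|>K^2$, take $G'=0$. The resulting bound $\pp\sqrt K\,w(x)$ is at most $\pp K^{-1}w(x)^2$.

Suppose that $|x|\le K^2$. Let $y^*$ be the first point of $\mathcal N$ that minimizes $|X_{s_k}^{a,y}-x|$. It is $\F_{s_k}$-measurable. Put
\[
\Omega_1=\{|X_{s_k}^{a,y^*}-x|\le\eta\},\qquad G'=g(\Upsilon(y^*))\,\mathbf 1_{\Omega_0\cap\Omega_1}.
\]
The flow property and \eqref{eq:mom}, applied conditionally on $\F_{s_k}$, give
$\|(X_{s_m}^{a,y^*}-X_{s_m}^{s_k,x})\mathbf 1_{\Omega_1}\|_2\le\pp\eta$.
The rounding error is at most $\sqrt d\,\eta$, and $\Prob(\Omega_0\cap\Omega_1)\ge1-3\eta$. Hence
\[
\|G-G'\|_2\le\pp\eta+\|G\|_4(3\eta)^{1/4}\le\pp K^{-3/2}w(x).
\]
This proves \eqref{eq:W1}.

\emph{Step 3: proof of \eqref{eq:W2}.}
Let $\Theta=w(X_{s_m}^{s_k,x})/w(x)$. Then $\Theta^2\le K^{\gamma/2}+K^{-2}\Theta^{2+8/\gamma}$. By the Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:energy},
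\[
\E[|\alpha_{k,m}|^2\Theta^2]\le K^{\gamma/2}\,\E|\alpha_{k,m}|^2+\pp=:e_{k,m}
\]
uniformly in $x$. Finally, $\sum_kh\,e_{k,m}\le\pp K^{\gamma/2}\log K\le\pp K^\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
\emph{Step 1: the sampler.}
Let $0\le i\le\log_2K$. Apply Theorem~\ref{thm:weights} with $\gamma/2$ in place of $\gamma$ and with $m=2^i$. Choose $k<2^i$ that minimizes $e_{k,2^i}$. This gives a flow network $\psi_i$ over $u_i=2^i-k$ steps and a weight $\alpha_i$. They satisfy \eqref{eq:W1}, and the first bound in \eqref{eq:W2} with a number $e_i$ such that $he_i\le\pp K^{\gamma/2}2^{-i}$. Let $\phi_i$ be a flow network over $2^i$ steps. Take all the pairs $(\psi_i,\alpha_i)$ and all the $\phi_i$ independent.

Given $u=m-k\ge1$, let $i=\lfloor\log_2u\rfloor$. Set $\alpha_{k,m}=\alpha_i$. Define $\Psi_{k,m}$ by applying $\psi_i$ first, and then each $\phi_{i'}$ for which $2^{i'}$ occurs in the binary expansion of $u-u_i$.

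Put $\tilde g(x)=\E g(X^{0,x}_{(u-u_i)h})$. By \eqref{eq:mom}, $\tilde g/\pp$ is $1$-Lipschitz and bounded by $w$. Autonomy and the Markov property give
\[
\E[\alpha_{k,m}g(\Psi_{k,m}(x))]=\E[\alpha_i\tilde g(\psi_i(x))],\qquad D_{k,m}g=D_{0,u_i}\tilde g .
\]
So \eqref{eq:W1} holds. Conditioning on $(\psi_i,\alpha_i)$ and using \eqref{eq:mom}, we may take $e_{k,m}=\pp e_i$. Then $he_{k,m}\le\pp K^{\gamma/2}/u$, and summing over $u\le K$ gives \eqref{eq:W2}.

\emph{Step 2: the network.}
For integers $u,u'$ we have $\mathbf 1_{\{u\ge u'\}}=(u-u'+1)_+-(u-u')_+$. Using $O(\log K)$ such comparisons, a network computes from $k$ the indicators of the events $2^i\le m-k<2^{i+1}$. In the same way it then computes the binary digits of $u-u_i$. The indicators all vanish when $k\ge m$.

For a bit $\chi$ and $|v|\le\Lambda$,
\begin{equation}\label{eq:gate}
\chi v=\big(v-\Lambda(1-\chi)\big)_+-\big(-v-\Lambda(1-\chi)\big)_+ .
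\end{equation}
On compact sets of inputs all intermediate values are bounded. For large $\Lambda$, these gates therefore select the correct $\psi_i$ and $\alpha_i$, and they apply or skip each $\phi_{i'}$. The value of $\Lambda$ does not affect the size. There are $O(\log K)$ flow networks, each of depth and expected size at most $B$. Carrying $O(d+\log K)$ values alongside them gives the stated bounds.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

A subscript $i$ on $\hat f$, $\hat\Phi$ or $P$ now denotes an approximation of accuracy $2^{-i}$ from Assumption~\ref{as:pay} or~\ref{as:flow}.

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Set $\hat V_{N,\ell}=\hat\Phi_\ell$. Suppose that the networks at date $n+1$ have error at most $A_{n+1}2^{-\ell}w$ and expected size at most $S_{n+1}2^{(\bar r+\gamma)\ell}$.

Fix $\ell$. Let $\tau$ be uniform on the right endpoints of a partition of $[a,b]$ into $4^\ell$ equal intervals. Take $\tau$, the flows and the networks at date $n+1$ independent of one another. Define
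\begin{align*}
\zeta_i(x)&=(b-a)\hat f_i(\tau,P_i^{a,\tau}(x))+\hat V_{n+1,i}(P_i^{a,b}(x)),\\
\zeta_\infty(x)&=(b-a)f(\tau,X_\tau^{a,x})+V_{n+1}(X_b^{a,x}).
\end{align*}
We have $\|w(P_i^{a,t}(x))\|_2\le2\rho\,w(x)$, and the functions $f$ and $V_{n+1}$ are $\pp$-Lipschitz. Hence
\[
\|\zeta_i(x)-\zeta_\infty(x)\|_2\le(\pp+2\rho A_{n+1})2^{-i}w(x),\qquad \|\zeta_\infty(x)\|_2\le\pp w(x).
\]
By \eqref{eq:basic} and the time regularity of $f$, the mean $\E\zeta_\infty(x)$ is within $\pp2^{-\ell}w(x)$ of the expectation in \eqref{eq:dp}.

Let $\hat{\mathcal T}$ be $\mathcal T_n$ with the costs approximated to accuracy $2^{-\ell}$. Put $\hat V_{n,\ell}(x)=\hat{\mathcal T}(x,\mathrm{ML}_\ell(\zeta(x)))$. By \eqref{eq:ML}, we may take
\[
A_n=C(\pp+\rho A_{n+1}),\qquad C=C(J,\gamma).
\]

The depth increases by at most $\pp2^{r\ell}$ at each date. Pad the copies of $\zeta_i-\zeta_{i-1}$ to a common depth $\pp2^{ri}$. Each copy then has expected size at most $(CS_{n+1}+\pp)2^{(\bar r+\gamma)i}$. Average the copies within each level, and only then carry the $\ell+1$ averages and $x$ to the last layers. This carrying, together with $\hat{\mathcal T}$, costs at most $\pp(\ell+1)2^{r\ell}$. By \eqref{eq:cost}, we may take $S_n=CS_{n+1}+\pp$.

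The terms $\pp$ in the two recursions are additive, and $\rho^N\le\pp$. So $A_n$ and $S_n$ are at most $\pp$, with an exponent of $d$ independent of $N$ and $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n,j$ and put $\varepsilon'=\varepsilon/(2NJ)$. Choose $K=\lceil\pp\varepsilon^{-2}\rceil$ so that the $L^2$ error in Lemma~\ref{lem:disc} is at most $\varepsilon'$. For $F=(F_k)_{k<K}$, write
\[
[F]^2=\sum_{k<K}h\,\E|F_k(X_{s_k})|^2 .
\]
By Lemma~\ref{lem:dual} and the It\^o isometry, it suffices to find a network $\tilde z$ with $[\tilde z-z]\le\varepsilon'$, where $\tilde z_k=\tilde z(s_k,\cdot)$.

\emph{Step 1: the samples.}
If the flow is exact, take the weighted sampler of Theorem~\ref{thm:weights}, or that of Proposition~\ref{prop:auto} in the autonomous case. Put $\Psi^i_{k,m}=\Psi_{k,m}$ for $0\le i\le\infty$, and $\mathsf H=K^\gamma$.

In the general case, put
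\[
\alpha_{k,m}=\Delta W_k/h,\quad \Psi_{k,m}^i=P_i^{s_k,s_m},\quad \Psi_{k,m}^\infty(x)=X_{s_m}^{s_k,x},\quad e_{k,m}=\pp K,\quad \mathsf H=K .
\]

Let $m$ be uniform on $\{1,\ldots,K\}$. Take $m$, the flows with their weights, and the networks of Proposition~\ref{prop:value} independent of one another. Define
\[
\zeta_i(k,x)=\alpha_{k,K}\,\hat V_{n+1,i}^j(\Psi_{k,K}^i(x))+Kh\,\alpha_{k,m}\,\hat f_i^j(s_m,\Psi_{k,m}^i(x)),
\]
where the second term is zero if $m\le k$. Define $\zeta_\infty$ in the same way from $V^j_{n+1}$, $f^j$ and $\Psi^\infty$.

\emph{Step 2: the error.}
Put $\bar e_k=e_{k,K}+K^{-1}\sum_{m'>k}e_{k,m'}$, so that $\sum_kh\bar e_k\le\pp\mathsf H$. We claim that
\[
\|\zeta_i(k,x)-\zeta_\infty(k,x)\|_2\le\pp\,\bar e_k^{1/2}2^{-i}w(x),\qquad
\|\zeta_\infty(k,x)\|_2\le\pp\,\bar e_k^{1/2}w(x).
\]
Condition on $m$, the flows and the weights. The errors of $\hat V$ and $\hat f$ are then at most $\pp2^{-i}w(\Psi^i(x))$ in $L^2$. For an exact flow, the claim follows from \eqref{eq:W2}. In the general case there is a further error $\pp|\Psi^i(x)-\Psi^\infty(x)|$. The claim then follows from H\"older's inequality, Assumption~\ref{as:flow} and $\|\Delta W_k/h\|_4\le\pp\sqrt K$.

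By \eqref{eq:z} and \eqref{eq:W1}, $|\E\zeta_\infty(k,x)-z_k(x)|\le\pp K^{-1}w(x)^2$. In the general case this bias is zero. Let $\hat Z_k(x)=\mathrm{ML}_\ell(\zeta(k,x))$, with all samples independent of $X$. Then \eqref{eq:ML}, \eqref{eq:basic} and Fubini's theorem give
\[
\E\big([\hat Z-z]^2\big)\le\pp(\mathsf H\,4^{-\ell}+K^{-2}),
\]
where the outer expectation is over the samples. Enlarge the constant in $K$ if necessary. We can then choose $\ell$ with $2^\ell\le\pp\sqrt{\mathsf H}/\varepsilon$ so that the right-hand side is at most $(\varepsilon')^2/27$.

\emph{Step 3: the size.}
For fixed $k$, the count in the proof of Proposition~\ref{prop:value} shows that $\hat Z_k$ is a network of expected size at most $\pp2^{(\bar r+\gamma)\ell}$. The index $k=(t-a)/h$ is an affine function of the time input. On any cube of inputs $x$, the gates \eqref{eq:gate} combine these $K$ networks into one, of expected size at most $\pp K2^{(\bar r+\gamma)\ell}$.

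In the exact autonomous case we argue differently. Within each sample, the networks $\hat V_{n+1,i}^j$ and $\hat f_i^j(s_m,\cdot)$ do not depend on $k$. Only the flow that precedes them and the weight that follows them do. Proposition~\ref{prop:auto} supplies both, at an expected cost of $\pp\log^2K$ per sample. So a single network of expected size at most $\pp2^{(\bar r+\gamma)\ell}\log^2K$ realizes all the $\hat Z_k$ on the cube.

The random bounds on the size do not depend on the cube. In the three cases of the theorem, their means are at most, respectively,
\[
\pp\,\varepsilon^{-(1+\gamma)(\bar r+\gamma)-\gamma},\qquad
\pp\,\varepsilon^{-(1+\gamma)(\bar r+\gamma)-2},\qquad
\pp\,\varepsilon^{-2(\bar r+\gamma)-2}.
\]

\emph{Step 4: a deterministic network.}
By Markov's inequality, there is a realization for which both the size bound and $[\hat Z-z]^2$ are at most three times their means. Fix it, so that $[\hat Z-z]\le\varepsilon'/3$.

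Each $\hat Z_k$ is now a fixed Lipschitz function. Projecting $x$ onto a sufficiently large cube therefore changes the error by at most $\varepsilon'/3$, and it makes the networks of Step~3 applicable.

Finally, clip each output coordinate to $[-\Lambda,\Lambda]$. Clipping is $1$-Lipschitz, and it moves $z_k(x)$ by at most $|z_k(x)|^2/\Lambda\le\pp w(x)^2/\Lambda$. With $\Lambda=\pp/\varepsilon$ it adds at most $\varepsilon'/3$ to the error. The projection and the clipping use $O(d)$ neurons.

The resulting network is bounded by $\pp/\varepsilon$ and satisfies $[\tilde z-z]\le\varepsilon'$. Running the proof with $\gamma/(\bar r+3)$ in place of $\gamma$ gives the stated exponents.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
Let $\bar X$ be the continuous Euler scheme started from $x$ at time $s$, with step at most $\eta^2$ and with coefficient networks of accuracy $\eta$. For fixed Brownian increments, its endpoint is a network in $x$ of size and depth at most $\pp\eta^{-r_0-2}$.

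Put $A=\sup_t\|w(\bar X_t)\|_4$, which is finite. At time $t$, the coefficients used by the scheme differ from $\mu(t,\bar X_t)$ and $\sigma(t,\bar X_t)$ by at most $\pp\eta A$ in $L^4$. Apply It\^o's formula to $|X^{s,x}-\bar X|^4$, and then Young's inequality and Gronwall's lemma. Only the Lipschitz constants of the true coefficients enter the exponential. Hence $E=\sup_t\|X_t^{s,x}-\bar X_t\|_4$ satisfies
\[
E\le\pp\eta A\le\pp\eta\,(w(x)+E).
\]
Taking $\eta=\delta/(2\pp)$ gives $E\le\delta w(x)$. None of these constants depends on $N$ or $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the problems.}
Let $\theta=\varepsilon/c_0\le1$, with a small constant $c_0$ to be chosen. Put $\nu=\lfloor\theta^{-2r/d}\rfloor$ and $\mathcal V=\{0,\ldots,\nu-1\}^d$. Let $\psi(y)=(1-4|y-\frac12\mathbf 1|_\infty)_+$. For $\beta\in\{\pm1\}^{\mathcal V}$, define
\[
\varphi_\beta(x)=\theta\sum_{v\in\mathcal V}\beta_v\,\psi(\nu x-v).
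\]
Take $f=0$, $\Phi^j=\varphi_\beta$ for all $j$, and $l_{ij}=\mathbf 1_{\{i\ne j\}}$. Since $\theta\nu\le1$, the function $\varphi_\beta$ is $4$-Lipschitz.

We check that $\varphi_\beta$ is a network of size $O(\nu^{d/2})=O(\theta^{-r})$. The unsigned sum $\bar\psi(x)=\sum_v\psi(\nu x-v)$ is a minimum of $d$ univariate piecewise linear functions with $O(\nu)$ pieces. Where $\bar\psi>0$, piecewise linear staircases of size $O(\nu)$ compute the cell $v$, and hence its number in $\{0,\ldots,\nu^d-1\}$. By bit extraction \cite{BHLM19,LSYZ21}, every map $\{0,\ldots,L^2-1\}\to\{0,1\}$ is realized by a network of bounded width and depth $O(L)$. So a network $\chi$ of size $O(\nu^{d/2})$ equals $(1+\beta_v)/2$ where $\psi(\nu x-v)>0$. Then
\[
\varphi_\beta=\theta\big(2\min\{\bar\psi,\chi_+\}-\bar\psi\big).
\]
Use this network when $\delta<\theta$, and the zero network otherwise. All the assumptions then hold, with constants independent of $\varepsilon$ and $\beta$.

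\emph{Step 2: a good martingale reveals $\beta$.}
Suppose that every $\beta$ admits a DeepMartingale $M_\beta$ of size at most $S$, with $K\le\varepsilon^{-Q_0}$ and $\mathcal E(M_\beta)\le\varepsilon$. In these problems
\[
Y_0^i=\E\varphi_\beta(W_1),\qquad \max_iU_0^i(M)=\varphi_\beta(W_1)-\min_j\Delta M_0^j .
\]
Let $y_\beta$ be $\E\varphi_\beta(W_1)$ rounded to $\varepsilon\mathbb Z$. It takes $O(1/c_0)$ values. The variable $G_\beta=y_\beta+\min_j\Delta M_{\beta,0}^j$ satisfies $\|G_\beta-\varphi_\beta(W_1)\|_2\le2\varepsilon$.

The events $E_v=\{\psi(\nu W_1-v)\ge1/2\}$ are disjoint. Each has probability at least $c_1\nu^{-d}$, with $c_1=c_1(d)>0$. By Chebyshev's inequality,
\[
\sum_v\Prob(\beta_vG_\beta\le0\mid E_v)\le16c_0^2\nu^d/c_1\le\nu^d/16
\]
when $c_0$ is small.

Draw one Brownian path from each conditional law $\Prob(\cdot\mid E_v)$, and average over $\beta$. We find fixed paths on which, for at least half of all $\beta$, the signs of $G_\beta$ differ from $\beta$ in at most $\nu^d/8$ places. A Hamming ball of that radius has at most $2^{0.6\nu^d}$ points. So the variables $G_\beta$ take at least $2^{0.4\nu^d-1}$ sign vectors on these paths.

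\emph{Step 3: counting.}
The sign of $G_\beta$ is determined by the signs of $y_\beta+\Delta M_{\beta,0}^j$, $1\le j\le J$. Fix $K$ and $y_\beta$. On the chosen paths, these quantities are affine functionals of the values of $\tilde z_0^j$ at $K\nu^d$ points. Apply Lemma~\ref{lem:count} to each $j$, with size and depth at most $S+d$, and sum over $K$ and $y_\beta$.

If $S>\nu^d$ there is nothing to prove. Otherwise the number of sign vectors is at most $\exp(C(S+d)^2\log(1/\varepsilon))$. Since $\nu^d$ is of order $\varepsilon^{-2r}$, comparison with Step~2 gives $S\ge c_*\varepsilon^{-r}/\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$.
\end{proof}

\end{document}
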